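# Stable Standing Pulses in Wizard Hat Neural Networks with General Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a one-dimensional neural field with lateral inhibition can hold a stable localized memory. The connection function is a wizard hat, a difference of two exponentials. The gain is any nondecreasing function with a positive threshold and at most linear growth. It need not be steep, continuous, piecewise linear or saturating. If excitation outweighs inhibition, we also impose a Maxwell condition. We raise excitation and inhibition together and prove that, below a variationally defined blow-up point, there is a single critical coupling. Below it, firing ceases in finite time after every localized stimulus. At every coupling between it and the blow-up point there is a Lyapunov stable set of single-pulses. For sublinear gains the critical coupling is finite and the blow-up point is infinite. For gains that are linear up to a bounded error at large input, activity can grow exponentially beyond the blow-up point.

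## 1. Introduction

An animal that holds a cue in working memory keeps a selected group of cortical neurons active after the cue is gone. This activity is thought to be sustained by recurrent connections, and its rate stays well below saturation [17]. A standard model is

$$
\partial_t u(x,t)=-u(x,t)+\int_{\mathbb R} w(x-x')\,f(u(x',t))\,dx', \tag{1.1}
$$

where $u$ is the synaptic input, $w$ the connection function and $f$ the gain function. A memory is a stable standing pulse that coexists with the rest state.

Amari [1] solved the problem for a Mexican hat $w$ and a Heaviside gain with threshold $u_T>0$. A wide stable pulse exists when

$$
\tfrac12\int_{\mathbb R} w<u_T<\max_{\ell>0}\int_0^\ell w . \tag{1.2}
$$

Kishimoto and Amari [11] obtained stable pulses for gains that saturate quickly, and Oleynik, Ponosov, Kostrykin and Sobolev [14] continued Heaviside pulses to steep sigmoids. Kostrykin and Oleynik [12] constructed unstable pulses. For other sigmoids there are approximation schemes [3] and bifurcation analyses near the loss of stability of the rest state [4].

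Guo and Chow [6, 7] observed that a quickly saturating gain cannot explain firing far from saturation. They studied a wizard hat connection function with the gain

$$
f(u)=\big[\beta+\alpha(u-u_T)\big]\,\mathbf 1_{\{u>u_T\}}. \tag{1.3}
$$

Piecewise linearity reduces the problem to matching conditions, which they solved numerically. They found a stable pulse that can be lost in three ways. It can merge with an unstable pulse, spread without bound, or blow up in height.

In this paper we keep their connection function and allow any nondecreasing gain with a positive threshold and at most linear growth. One condition rules out spreading, and a second rules out blow-up. Under these two conditions we prove the following. *If any localized stimulus fails to die out, then every strictly stronger network with the same net weight has stable single-pulses.* Theorem 3.2 gives the precise statement. To our knowledge, no sharp criterion for stable pulses was known for a general class of gains.

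Lateral inhibition destroys the usual comparison principle. We recover one by representing each firing pattern as a closed plane curve and comparing the enclosed regions. Several ingredients have earlier sources. The energy is Hopfield's [8], used for neural fields in [5]. Monotone laps and clipping come from the theory of second order Lagrangians [9, 10, 16]. Minimizing over boundaries of regions follows Taimanov's treatment of magnetic geodesics [15]. Chen and Choi [2] found FitzHugh–Nagumo pulses as local minimizers in a class of prescribed shape. All the lemmas we need are proved below.

## 2. Neural network equations

Fix $a\ge1$ and the net weight $w^0=\int w$. The connection function has Fourier transform

$$
\hat w(\omega)=\frac{w^0+J\omega^2}{(1+\omega^2)(1+\omega^2/a^2)},\qquad J>J_0:=\max(w^0,-w^0/a). \tag{2.1}
$$

For $a>1$ this is

$$
w(x)=Ae^{-a|x|}-Be^{-|x|},\qquad B=\frac{a^2(J-w^0)}{2(a^2-1)},\quad A=a\Big(B+\frac{w^0}2\Big),
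$$

and $J>J_0$ means $A>B>0$. Raising the *coupling* $J$ adds equal total amounts of excitation and inhibition. For $a=1$ we get $w=\frac14[J+w^0-(J-w^0)|x|]e^{-|x|}$. Put

$$
P=(1+\partial_x)(1+a^{-1}\partial_x),\qquad P^*=(1-\partial_x)(1-a^{-1}\partial_x).
$$

In all cases

$$
Pw=0\quad\text{and}\quad w'+aw<0\qquad\text{on }(0,\infty). \tag{2.2}
$$

The gain has three properties.

1. $f$ is nondecreasing.
2. For some $u_T>0$, we have $f=0$ on $(-\infty,u_T]$ and $f>0$ on $(u_T,\infty)$.
3. $\alpha:=\limsup_{u\to\infty}f(u)/u$ is finite.

Let $F(u)=\int_0^uf$ and $\partial F(u)=[f(u-),f(u+)]$. Let $G(s)=\sup_u\,(us-F(u))$. Then $G$ is convex and lower semicontinuous, $G(0)=0$, and $G=\infty$ on $(-\infty,0)$. Moreover

$$
G(s)+F(u)-us\ge0,\quad\text{with equality exactly when }s\in\partial F(u). \tag{2.3}
$$

For $s\geq0$, properties 2 and 3 give $G(s)\ge u_Ts$ and $G(s)\ge cs^2$. For each $\alpha'>\alpha$ they also give $G(s)\ge s^2/(2\alpha')-C$. The letters $c,C$ denote positive constants that may change from line to line.

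A constant firing rate $s$ has energy $V(s)=G(s)-\frac12w^0s^2$ per unit length. We assume the *Maxwell condition*

$$
\alpha w^0<1,\qquad 2w^0F(u)<u^2\quad\text{for all }u>0. \tag{2.4}
$$

It is automatic in a balanced or inhibition-dominated network, where $w^0\le0$. When $w^0>0$, taking $u=w^0s$ in (2.3) shows that $V(s)>0$ for $s>0$. With the bounds on $G$, we obtain in either case

$$
V(s)\ge c_0(s+s^2)\qquad(s\ge0) \tag{2.5}
$$

for some $c_0>0$.

To control blow-up, let

$$
\Lambda(J)=\sup\{\langle r,w*r\rangle:\ r\ge0,\ \|r\|_2=1\}.
$$

This function is convex, nondecreasing and unbounded. At $J=J_0$ either $\hat w\le w^0$ or $w\le0$, so $\alpha\Lambda(J_0)<1$. If $\alpha>0$, the *blow-up point* $J^*$ is the unique solution of $\alpha\Lambda(J^*)=1$. If $\alpha=0$, we put $J^*=\infty$.

A *solution* of (1.1) is a continuous function, bounded on bounded time intervals, such that

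$$
u(t)=e^{-t}u(0)+\int_0^te^{s-t}\,w*\nu(s)\,ds
$$

for some measurable $\nu\in\partial F(u)$. For continuous $f$ this is the usual notion. Solutions exist for all bounded continuous data, as one sees by mollifying $f$ and applying the Arzelà–Ascoli theorem. Our statements hold for every solution, so uniqueness is not needed. We call $u(\cdot,0)$ *localized* if $\limsup_{|x|\to\infty}u(x,0)<u_T$.

## 3. Single-pulse solutions

**Definition 3.1.** A *pulse* is a nonzero bounded function $u=w*r$, with $r\in\partial F(u)$ a.e., that tends to zero at $\pm\infty$. It is a *single-pulse* if, for some $x_-<x_+$, we have $u>u_T$ on $(x_-,x_+)$ and $u<u_T$ outside $[x_-,x_+]$. A set of pulses is *stable* if for each $\varepsilon>0$ there is $\delta>0$ such that every solution starting within $\delta$ of the set stays within $\varepsilon$ of it, in the supremum norm.

We do not require symmetry, and the dimple-pulses of [6] count as single-pulses. If $f$ is continuous above threshold, a single-pulse satisfies $u=w*f(u)$.

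Let $J_*$ be the infimum of the $J\in(J_0,J^*)$ for which some pulse exists, with $J_*=J^*$ if there is none.

**Theorem 3.2.** *Let $w$ be given by (2.1), and let $f$ satisfy properties 1–3 and (2.4).*

*(a) If $J_0<J<J_*$, every solution with localized initial datum stops firing in finite time and tends uniformly to zero.*

*(b) If $J_*<J<J^*$, there is a nonempty stable set of single-pulses, invariant under translations and compact modulo translations. For all but countably many such $J$, it can be taken to consist of the translates of one pulse.*

*(c) If $J>J^*$ and $f(u)=\alpha u+O(1)$ as $u\to\infty$, there are localized initial data for which $\sup_xu(x,t)$ grows exponentially.*

*If $\alpha=0$, then $J_*<\infty=J^*$.*

The interval in (b) can be empty when $\alpha>0$. Section 3.5 gives an explicit test for a network to lie in it.

### 3.1. Strategy to construct a stable single-pulse

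A *state* is a function $r\ge0$ with $\int G(r)<\infty$. States lie in $L^1\cap L^2$. We identify a pulse with its state $r$, which is bounded and compactly supported.

Let $\kappa$ be the causal Green's function of $P$. It vanishes on $(-\infty,0]$, is positive on $(0,\infty)$, and satisfies $\kappa'(0+)=a$ and $\int\kappa=1$. The *profile* of $r$ is $y=\kappa*r$, the unique bounded solution of $Py=r$. Its *height* is $h=\max y$. Its *curve* is $x\mapsto(y,y')$, which begins and ends at the origin.

By Plancherel's theorem, the energy of a state is

$$
E(r):=\int G(r)-\tfrac12\langle r,w*r\rangle=\int\Big[G(Py)-\tfrac12w^0y^2-\tfrac12Jy'^2\Big]dx. \tag{3.1}
$$

We write $E_J$ when the coupling matters. If the curve is simple, $\int y'^2dx$ is the area it encloses.

Global minimization of $E$ fails, since distant copies of a state of negative energy lower it without bound. We instead minimize over simple curves that surround a given pulse of a weaker network. The extra reward for area will turn that pulse into a barrier, and the minimizers will be local minimizers among all states.

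We record four elementary facts.

First, Jensen's inequality gives

$$
e:=\kappa*G(r)-\tfrac12w^0y^2\ge V(y)\geq0,\qquad E(r)=\int e-\tfrac12J\int y'^2. \tag{3.2}
$$

Second, $p=y+y'$ satisfies $p\ge0$ and $p'\ge-ap$. Hence $y(x+1)\ge e^{-a}p(x)$, and

$$
-y\le y'\le e^ah,\qquad y''\ge-Ch. \tag{3.3}
$$

Third, we use the distance $d(r,\tilde r)=\|y-\tilde y\|_\infty$. Convergence in $L^1$ implies convergence in $d$. If $d(r_n,r)\to0$, then $y_n'\to y'$ uniformly, by the lower bound on $y_n''$ and the uniform continuity of $y'$. Since $Pw$ is a finite measure, $\|w*(r-\tilde r)\|_\infty\le Cd(r,\tilde r)$.

Fourth, a nonzero local minimizer of $E$ is a pulse. Put $u=w*r$ and vary $r$ along the segment to a state $\tilde r$. Convexity of $G$ gives

$$
\int[G(\tilde r)-u\tilde r]\ge\int[G(r)-ur]. \tag{3.4}
$$

The choice $\tilde r=f(u)$ and (2.3) give $r\in\partial F(u)$.

### 3.2. The Amari case

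For the Heaviside gain, (2.4) reads $u_T>w^0/2$, the first inequality of (1.2). At the left edge of any pulse, $u_T\le\max_\ell\int_0^\ell w$. Together with Amari's construction, this identifies $J_*$ with his saddle-node. Part (b) therefore covers exactly the range (1.2).

For the gain (1.3), condition (2.4) becomes $\alpha w^0<1$ and
$$u_T>\frac{\beta w^0}{1+\sqrt{1-\alpha w^0}}.$$

### 3.3. Pulses for a general gain

The next lemma allows point forces, which will appear later as Lagrange multipliers.

**Lemma 3.3.** *Let $r$ be a state and let $u=w*r+\sum_i\mu_i\kappa(x_i-\cdot)$, where the sum is finite and $y'(x_i)=0$. Suppose $r\in\partial F(u)$ a.e. Then*

$$
a^{-1}u'y'+\tfrac12Jy'^2=\Psi(u,y):=F(u)-uy+\tfrac12w^0y^2. \tag{3.5}
$$

*Near each critical point of $y$ with $y>0$, the function $y''$ has one sign and is bounded away from zero. At such a local maximum, the value of $y$ determines the value of $u$, independently of $J$.*

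*Proof.* Away from the $x_i$, (2.1) gives

$$
P^*u=w^0y-Jy''. \tag{3.6}
$$

Also $Py=r$ and $(F(u))'=ru'$ a.e. These identities show that the two sides of (3.5) have the same derivative. Both sides are continuous across the $x_i$, since $y'(x_i)=0$, and both vanish at infinity.

At a critical point with $y=s>0$ we have $\Psi(u,s)=0$, whereas $\inf\Psi(\cdot,s)=-V(s)<0$. Hence $s\notin\partial F(u)$. Nearby, $a^{-1}y''=r-y-(1+a^{-1})y'$ therefore has one sign and is bounded away from zero. At a maximum, $u$ is a zero at which the convex function $\Psi(\cdot,s)$ has negative slope. There is only one such zero. ∎

**Lemma 3.4.** *Let $[x_-,x_+]$ be the convex hull of the support of a pulse $r$. Then $u(x_\pm)=u_T$ and $u'(x_-)>0$. For $x\le x_-$ we have $u'>au$ and $u\le u_Te^{a(x-x_-)}$, and the reflected statements hold for $x\ge x_+$. The profile has finitely many critical points in $\{y>0\}=(x_-,\infty)$.*

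*Proof.* The values $u(x_\pm)$ follow from property 2, and the inequalities follow from (2.2). The critical points are isolated by Lemma 3.3. There are none just to the right of $x_-$, because $y'=\kappa'*r$ and $\kappa'(0+)>0$. There is at most one beyond $x_+$, where $Py=0$. ∎

### 3.4. Loops in the phase plane

We also use periodic profiles $y=\kappa*r$, whose energy is the last integral in (3.1) over one period. A piecewise monotone profile splits, on $\{y>0\}$, into rising and falling *laps*. On a lap, $|y'|$ is a continuous function $v(s)$ of the level $s=y$. We call it the *speed*. It vanishes at the ends of the lap's range, and we extend it by zero.

A *loop* is a profile of finite energy with one rising and one falling lap, of speeds $v_+$ and $v_-$. It is either a unimodal state, with range $[0,h]$, or one period of a periodic profile. Its *amplitude* is the length of its range. We write $\vee$ and $\wedge$ for maximum and minimum.

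**Lemma 3.5 (exchange).** *If two laps have the same direction and ranges with overlapping interiors, then $v_1\vee v_2$ and $v_1\wedge v_2$ are speeds of laps. The new laps have total energy at most that of the old ones. In particular, for two loops with such ranges,*

$$
E(\Gamma_1\vee\Gamma_2)+E(\Gamma_1\wedge\Gamma_2)\le E(\Gamma_1)+E(\Gamma_2).
$$

*Proof.* On $\{y'=0\}$ we have $y''=0$ a.e., so $r=y$ there. The image of this set has measure zero. Elsewhere we substitute $s=y(x)$. The energy of a lap becomes

$$
\int\Big[\frac{G\big(s\pm(1+a^{-1})v+a^{-1}vv'\big)-\frac12w^0s^2}{v}-\frac J2v\Big]ds+\int_{\{y'=0\}}V(y)\,dx. \tag{3.7}
$$

The same substitution shows that $v$ is absolutely continuous and $1/v$ is integrable on every compact part of the range that excludes $0$.

These properties pass to $v_1\vee v_2$ on the union of the ranges and to $v_1\wedge v_2$ on their intersection. Integrating $dx=ds/v$ produces laps with these speeds, for which the last term of (3.7) is zero. If such a lap starts from level zero at a finite point, we continue it by zero.

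We have $v_1'=v_2'$ a.e. on $\{v_1=v_2\}$. So at almost every level the new pairs $(v,v')$ are the old pairs, possibly interchanged. Hence $Py\ge0$ is preserved, and so is the sum of the first integrals in (3.7). The discarded terms are nonnegative. ∎

**Lemma 3.6 (small loops).** *A loop of amplitude at most $\eta:=c_0/(aJ)$ has energy at least $\frac12c_0\int y$.*

*Proof.* Let $s=\inf y$. Multiplying $Py=r$ by $y-s$ and integrating gives
$$a^{-1}\int y'^2=\int(y-s)(y-r)\le\eta\int y.$$
Now use (2.5) and (3.2), which also holds over a period. ∎

The distance from unimodality is measured by

$$
\operatorname{dip}y=\sup_{x_1\le x_2\le x_3}\big[\min(y(x_1),y(x_3))-y(x_2)\big].
$$

A *step state* is a compactly supported state that is constant on each of finitely many intervals. By truncating the support and averaging, every state $r$ is an $L^1$ limit of step states $r_n$ with $\limsup E(r_n)\le E(r)$.

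**Lemma 3.7 (clipping).** *The profile $y$ of a nonzero step state can be made unimodal by cutting out finitely many periodic loops, each of amplitude at most $\operatorname{dip}y$. The height is unchanged, the new curve is a subset of the old one, and the energies add.*

*Proof.* On each step, $y'$ vanishes identically or has at most one zero. So there are finitely many laps. If there are more than two, take one of least amplitude. It is neither the first nor the last, and its range $I$ lies in the ranges of both neighbors. In particular $|I|\le\operatorname{dip}y$.

The speeds of the two neighbors vanish at opposite ends of $I$, so they agree at some level of $I$. At the two corresponding points, $(y,y')$ takes the same value. Cut out the part between them, which is a periodic loop with range $I$. This removes two laps, preserves the height and does not increase the dip. Repeat. ∎

**Lemma 3.8 (compactness).** *Let $J<J^*$. Let $r_n$ be unimodal states with $E(r_n)\le C$ whose profiles are maximal at $0$. Then $\int G(r_n)$ is bounded. A subsequence converges in $d$ to a unimodal state $r$, and $E(r)\le\liminf E(r_n)$ along it.*

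*Proof.* Unimodality and (3.3) give $\int y_n'^2\le Ch_n^2$. By (3.2), (2.5) and (3.1), the integrals of $y_n^2$, $G(r_n)$ and $r_n^2$ are at most $CN_n^2$, where $N_n=1+h_n$.

Along a subsequence, $r_n/N_n\rightharpoonup\bar r\ge0$ in $L^2$, and $y_n/N_n\to\bar y=\kappa*\bar r$ locally in $C^1$. Unimodality gives $y_n(x)\le CN_n|x|^{-1/2}$, and hence $\int_{|x|>R}y_n'^2\le CN_n^2R^{-1/2}$. So $y_n/N_n$ converges uniformly, and $N_n^{-2}\int y_n'^2\to\int\bar y'^2$.

Suppose $h_n\to\infty$. Then $\bar y(0)=1$. Choose $\alpha'>\alpha$ with $\alpha'\Lambda<1$. At each $x$, weak lower semicontinuity gives
$$\liminf N_n^{-2}e_n\ge\frac{\kappa*\bar r^2}{2\alpha'}-\tfrac12w^0\bar y^2.$$
Since $e_n\ge0$, Fatou's lemma yields

$$
0\ge\liminf N_n^{-2}E(r_n)\ge\frac{\|\bar r\|_2^2}{2\alpha'}-\tfrac12\langle\bar r,w*\bar r\rangle>0,
$$

a contradiction. Thus $h_n$ is bounded. Repeating the argument without rescaling, and using $\liminf\kappa*G(r_n)\ge\kappa*G(r)$, proves the lemma. ∎

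### 3.5. Finding pulses from states of negative energy

**Proposition 3.9.** *If $J<J^*$ and some state has negative energy, then a pulse exists, and $J>J_*$.*

*Proof.* By approximation and clipping, some loop $\Gamma$ has negative energy. Its range $[s,s']$ satisfies $s'>s+\eta$ by Lemma 3.6.

Minimize $E$ over unimodal states of height at least $s+\eta$. This class is not empty. Indeed $G(s')<\infty$ by Jensen's inequality, and $s'\mathbf 1_{[0,\ell]}$ belongs to the class for large $\ell$. Lemma 3.8 gives a minimizer $\Gamma_1$.

If its height were $s+\eta$, then $E(\Gamma_1\wedge\Gamma)\ge0$ by Lemma 3.6. Lemma 3.5 would give $E(\Gamma_1\vee\Gamma)<E(\Gamma_1)$, which is impossible. So the height exceeds $s+\eta$.

Every nearby step state also has height above $s+\eta$, and has dip below $\eta$. By Lemmas 3.6 and 3.7 its energy is at least $E(\Gamma_1)$. Hence $\Gamma_1$ is a local minimizer, and so a pulse. The hypothesis survives a small decrease of $J$, so $J>J_*$. ∎

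Testing with $s\mathbf 1_{[0,\ell]}$, we see that Theorem 3.2(b) applies whenever $J<J^*$ and

$$
\frac{G(s)}{s^2}<\int_0^\ell\Big(1-\frac x\ell\Big)w(x)\,dx\qquad\text{for some }s,\ell>0.
$$

For example, let $w^0\le0$ and $J<J^*$, and let $f(u)=f_0(u-u_T)$ with $f_0(t)/t\to\infty$ as $t\downarrow0$. Then the test holds for all small $u_T>0$. This includes (1.3) with $\beta>0$, and the square root gain of the quadratic integrate-and-fire neuron.

Every nonzero state has negative energy for large $J$. This proves $J_*<\infty$ when $\alpha=0$. In the other direction, suppose $f(u)\le\alpha u$ for all $u>0$. A pulse then satisfies $\|r\|_2^2\le\alpha\Lambda\|r\|_2^2$, so $J_*=J^*$.

## 4. Continuation in parameter space

Let $J_0<J_1<J<J^*$. Let $r_0$ be any pulse at coupling $J_1$, with profile $y_0$, input $u_0$ and height $h_0$. It may be unstable and may have many active intervals. We write $E=E_J$ and $\gamma=(J-J_1)/4$.

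Let $b_+$ be the maximum of the speeds of the rising laps of $y_0$, and $b_-$ that of the falling laps. All critical points of $y_0$ at positive levels are strict extrema, so $b_\pm>0$ on $(0,h_0)$. Define

$$
\mathcal C=\{\text{unimodal states with }v_\pm\ge b_\pm\},\qquad m=\inf_{\mathcal C}E .
$$

By Lemma 3.5, $\mathcal C$ contains the state with speeds $b_\pm$. It is closed under the convergence in Lemma 3.8. So the set $\mathcal M$ of minimizers is nonempty and compact modulo translations. We show that the constraint can be removed.

### 4.1. A pulse is a barrier for a stronger network

**Lemma 4.1.** *Let $b$ be the speed of a lap of $y_0$, and let $\varepsilon>0$. The following holds for all small $\delta>0$. Let $v$ be the speed of a lap with the same direction and range, such that $b-\delta\le v\le b$, and $v=b$ within $\varepsilon$ of each nonzero end of the range. Then the state $r$ obtained from $r_0$ by substituting $v$ for $b$ satisfies*

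$$
E(r)\ge E(r_0)+\gamma\Delta,\qquad\Delta:=\int(b-v)\,ds.
$$

*Proof.* Align the two profiles at the upper end of the lap. Put $z=y-y_0$ and $Z=|z|+|z'|$. Since $r_0$ is a pulse at coupling $J_1$, expanding the energy gives exactly

$$
E(r)-E(r_0)=2\gamma\Delta+\int g-\tfrac12\int(w^0z^2+J_1z'^2),
$$

where $g=G(r)+F(u_0)-u_0r\ge0$. It suffices to prove, for each $\lambda>0$ and all small $\delta$, that

$$
\int Z^2\le\lambda\Big(\Delta+\int g\Big). \tag{4.1}
$$

The two laps reach level $s$ at points whose distance is the integral of $1/v-1/b$ from $s$ to the upper end. Since $b>0$ inside its range, this distance is $O(\Delta)$, uniformly for $s$ bounded away from zero. As $y_0$ and $y_0'$ are Lipschitz, $Z\le C\Delta+(b-v)(y)$ at those levels. Hence, for small $\delta$,

$$
\int_IZ^2\le C_I\,\delta\Delta\qquad\text{on each compact interval }I\subset\{y_0>0\}. \tag{4.2}
$$

If the lower end of the range is positive, then beyond it $y$ is a translate of $y_0$ by $O(\Delta)$. Since $y_0\in H^2$, (4.2) then holds with $I=\mathbb R$, and (4.1) follows.

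The first and last laps remain. The equation $Pz=0$ is asymptotically stable, so a quadratic Lyapunov function gives

$$
\int_{x_1}^{x_2}Z^2\le CZ(x_1)^2+C\int_{x_1}^{x_2}Z\,|r-r_0|. \tag{4.3}
$$

Below, the constants $c,C$ do not depend on the small number $\rho$. We choose $\rho$ first and $\delta$ afterwards.

*The last lap.* Choose $x_1$ on this lap so large that $y_0\le\rho$ and $u_0\le u_T/2$ on $[x_1,\infty)$. There $r_0=0$ and $g\ge u_Tr/2$. For small $\delta$, (3.3) also gives $Z\le C\rho$ there. Averaging (4.3) over initial points in $[x_1,x_1+1]$ yields
$$\int_{x_1+1}^\infty Z^2\le C\int_{x_1}^{x_1+1}Z^2+C\rho\int g.$$
With (4.2), this proves (4.1).

*The first lap.* Let the support of $r_0$ begin at $0$, and put $M=\int_{-\infty}^\rho|r-r_0|$. Applying (2.3) at $u_0\pm t$ gives

$$
g\ge t|r-r_0|-t\,[f(u_0+t)-f(u_0-t)]\qquad(t>0).
$$

For $t\le u_T/2$ the bracket vanishes unless $u_0\ge u_T/2$. By Lemma 3.4, $u_0'\ge c$ at all such points $x\le\rho$. Changing variables to $u_0$ bounds the integral of the bracket over $(-\infty,\rho]$ by $Ct$. Thus $\int g\ge tM-Ct^2$, and so

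$$
\int g\ge c\min(M,1)^2. \tag{4.4}
$$

On $(-\infty,\rho]$ we have $Z\le CM$, because $z=\kappa*(r-r_0)$. For small $\delta$ we also have $y(\rho)\le y_0(2\rho)$. Since $v\le b$, this gives $Z\le C\rho$ there. By (4.4), the integral of $Z^2$ over $[-\sqrt\rho,\rho]$ is at most $C\sqrt\rho\int g$.

On $(-\infty,-\sqrt\rho]$ we have $r_0=0$, and Lemma 3.4 gives $g\ge(u_T-u_0)r\ge c\sqrt\rho\,r$. So (4.3) bounds the integral over this half-line by $C\sqrt\rho\int g$ as well. With (4.2), this proves (4.1). ∎

The closed region enclosed by the pulse is

$$
O=\{(s,\pm v):\ 0\le s\le h_0,\ 0\le v\le b_\pm(s)\}.
$$

For $0<\varepsilon<h_0$, let $K_{\varepsilon,\delta}$ consist of the points of $O$ with $s\ge h_0-\varepsilon$ or $v\le b_\pm(s)-\delta$. It is compact and does not contain the origin. Let $\mathcal N_{\varepsilon,\delta}$ be the set of states with height above $h_0$ and dip below $\eta$ whose curves miss $K_{\varepsilon,\delta}$. This set is open for $d$.

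**Lemma 4.2.** *For each such $\varepsilon$ there is $\delta=\delta(\varepsilon)$ such that every unimodal state in $\mathcal N_\varepsilon:=\mathcal N_{\varepsilon,\delta}$ satisfies*

$$
E(r)\ge m+\gamma\sum_\pm\int(b_\pm-v_\pm)_+\,ds. \tag{4.5}
$$

*Consequently $E\ge m$ on all of $\mathcal N_\varepsilon$.*

*Proof.* We have $v_\pm\ge b_\pm-\delta$ everywhere, and $v_\pm\ge b_\pm$ on $[h_0-\varepsilon,h_0]$. Take a lap of $y_0$ with speed $b$, and let $v$ be the speed of $r$ in the same direction. At an end of its range lying in $(0,h_0)$ we have $b=0<b_\pm$. So for small $\delta$, $v\ge b$ on fixed neighborhoods of the nonzero ends, and Lemma 4.1 applies to $v\wedge b$.

By Lemma 3.5, replacing $v$ with $v\vee b$ therefore lowers the energy by at least $\gamma\int(b-v)_+$. Do this for each lap of $y_0$ in turn. The speeds only increase, and the final state lies in $\mathcal C$. This proves (4.5).

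Clipping a step state in $\mathcal N_\varepsilon$ keeps it in $\mathcal N_\varepsilon$ and does not raise its energy. The last assertion follows by approximation. ∎

### 4.2. The top of the barrier

Lemma 4.2 gives no information near the point $(h_0,0)$, which needs a separate argument.

**Lemma 4.3.** *The curve of a state $r_1\in\mathcal M$ does not pass through $(h_0,0)$. In particular its height exceeds $h_0$.*

*Proof.* By (3.7) and minimality, the set $\{y_1'=0,\ y_1>0\}$ has measure zero. So the curve meets $(h_0,0)$ at no more than two points $x_i$. Suppose there is at least one.

*Step 1: multipliers.* By Lemma 3.3, near $(h_0,0)$ the region $O$ has the form $\{(s,q):s\le Y(q)\}$, where $Y$ is Lipschitz and $|Y'(q)|\le C|q|$. Near each $x_i$ the constraint gives $y_1\ge Y(y_1')$.

Let $\tilde r$ be a state for which $\phi=\tilde y-y_1$ is positive at every $x_i$. Such states exist, for instance $r_1\vee s\mathbf 1_I$ with $s$ small and $I$ an interval far to the left. On fixed small neighborhoods of the $x_i$, and for all small $t>0$, we have
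$$y_1+t\phi>Y(y_1'+t\phi').$$
The rest of the curve of $r_1$ has positive distance from $K_{\varepsilon,\delta(\varepsilon)}$ if $\varepsilon$ is small. Hence $r_1+t(\tilde r-r_1)\in\mathcal N_\varepsilon$ for small $t>0$. Lemma 4.2 and convexity of $G$ give

$$
L(\tilde r):=\int\big[G(\tilde r)-G(r_1)-(w*r_1)(\tilde r-r_1)\big]\ge0.
$$

The function $L$ is convex and the $\phi(x_i)$ are affine in $\tilde r$. Separation of convex sets gives $\mu_i\ge0$ such that $L(\tilde r)\ge\sum\mu_i\phi(x_i)$ for all states $\tilde r$. The coefficient of $L$ is nonzero because the $\phi(x_i)$ can all be positive. This is (3.4) for
$$u_1=w*r_1+\sum_i\mu_i\kappa(x_i-\cdot).$$
Hence $r_1\in\partial F(u_1)$.

By Lemma 3.3, the only critical point of $y_1$ at a positive level is its maximum. So there is exactly one $x_i$, and $y_1$ has height $h_0$.

*Step 2: comparison near the top.* Translate so that $y_1(0)=y_0(0)=h_0$. Put $z=y_1-y_0$ and $\psi=u_1-u_0$. Then $z(0)=z'(0)=0$, and $\psi(0)=0$ by Lemma 3.3. Since $r_1\in\mathcal C$, the profile $y_1$ descends from its top at least as fast as $y_0$. Thus $z\le0$ on both laps of $y_0$ adjacent to $0$.

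The jump of $\psi'$ at $0$ is $a\mu_1\ge0$. So $\psi'(0+)\ge0$ or $\psi'(0-)\le0$. We work on a side where this holds. Let $k$ solve $P^*k=0$ with $k(0)=0$ and $k'(0)=a$. It has the sign of $x$. By (3.6),

$$
\psi(x)=\frac{\psi'(0\pm)}a\,k(x)+\int_0^xk(x-t)\big[w^0z-Jz''-(J-J_1)y_0''\big](t)\,dt. \tag{4.6}
$$

The first term is nonnegative. After two integrations by parts, the terms in $z$ equal $-aJz(x)+O(|x|^3)$. The term in $y_0''$ is at least $cx^2$ near $0$, by Lemma 3.3. Hence $\psi>0$ for small $x\neq0$ on the chosen side.

*Step 3: continuation along the lap.* Let $I$ be the largest open interval adjacent to $0$, within this lap of $y_0$, on which $\psi>0$. There $Pz=r_1-r_0\ge0$, because $\partial F$ is monotone. Variation of constants gives $z\ge0$ on $I$, in either direction from $0$. Therefore $z=0$ and $r_1=r_0$ on $I$.

Suppose $I$ ended at an interior point $\bar x$ of the lap. Then $\psi(\bar x)=0$, and subtracting the two identities (3.5) gives
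$$\psi'(\bar x)=-\tfrac a2(J-J_1)\,y_0'(\bar x).$$
This has the sign of $\bar x$, which contradicts $\psi>0$ on $I$. So $I$ is the whole lap.

For a.e. $x\in I$, the value $r_0(x)$ lies in both $\partial F(u_0(x))$ and $\partial F(u_1(x))$. Hence $f$ equals $r_0(x)$ on $(u_0(x),u_1(x))$. These intervals overlap for nearby $x$, so $r_0$ is constant on $I$.

Then $Py_0'=0$ on $I$, and $y_0'$ has no zero in $\bar I$ other than $0$. This forces $I=(0,\infty)$. But now (4.6) gives
$$\psi(x)\ge(J-J_1)\int_0^xk'(x-t)\,|y_0'(t)|\,dt\to\infty,$$
although $\psi$ is bounded. ∎

### 4.3. The energy well

**Proposition 4.4.** *There are $\rho,C_1>0$ such that the following hold in $\mathcal U=\{r:d(r,\mathcal M)<\rho\}$.*

*(i) $E\ge m$.*

*(ii) If $E(r)\le m+1$, then $\|r\|_1\le C_1$.*

*(iii) If $E(r_n)\to m$, then $d(r_n,\mathcal M)\to0$.*

*For fixed $r_0$ and all but countably many $J\in(J_1,J^*)$, the set $\mathcal M$ consists of the translates of one state.*

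*Proof.* By Lemma 4.3 and compactness, $\mathcal U\subset\mathcal N_\varepsilon$ for some $\varepsilon$ and $\rho$. This proves (i).

For (ii) and (iii) it suffices to consider step states. Clip $r$ to a unimodal state $\hat r$, and let $\mu$ be the integral of $y$ over the deleted set. Then

$$
E(r)\ge E(\hat r)+\tfrac12c_0\mu,\qquad E(\hat r)\ge m,\qquad\|r\|_1=\|\hat r\|_1+\mu.
$$

Lemma 3.8 gives (ii).

If $E(r_n)\to m$, then $\mu_n\to0$, and the sum in (4.5) for $\hat r_n$ tends to zero. After translation, a subsequence of $\hat r_n$ therefore converges to an element of $\mathcal M$. The $y_n$ are uniformly Lipschitz, so each deleted interval carries an oscillation $O(\sqrt{\mu_n})$. For each $s>0$, the intervals deleted at levels above $s$ have total length $O(\mu_n/s)$. Reinserting them does not change the uniform limit. This proves (iii).

Finally, $\mathcal C$ does not depend on $J$. Adding the two minimality inequalities shows that the area $\int y'^2$ of a minimizer at $J$ is at most that of a minimizer at any $J'>J$. So for all but countably many $J$, all minimizers have the same area. For such $J$ and $\Gamma_1,\Gamma_2\in\mathcal M$, Lemma 3.5 shows that $\Gamma_1\vee\Gamma_2$ and $\Gamma_1\wedge\Gamma_2$ are minimizers. Their areas agree, so $\Gamma_1$ and $\Gamma_2$ have the same speeds. They are therefore translates of each other. ∎

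## 5. Exclusion of double-pulses

The states in $\mathcal M$ are local minimizers, hence pulses. Double-pulses were found to be unstable for particular gains in [7, 13]. The following is an energy version for our class of gains.

**Proposition 5.1.** *A pulse that is a local minimizer of $E$ is a single-pulse.*

*Proof.* By Lemma 3.4, $u<u_T$ outside $[x_-,x_+]$. Suppose $u(\bar x)\le u_T$ for some $\bar x\in(x_-,x_+)$. Move the activity beyond $\bar x$ to the right by $t\ge0$. The energy changes by $H(0)-H(t)$, where

$$
H(t)=\iint_{x<\bar x<x'}w(x'-x+t)\,r(x)\,r(x')\,dx\,dx'.
$$

Since $w'$ is odd, $H'(0)=\int_{\bar x}^\infty ru'=-F(u(\bar x))=0$. By (2.2), $H'+aH<0$ and $PH=0$. Hence $H''(0)=-aH(0)>0$. A small separation lowers the energy, which is a contradiction. ∎

## 6. Stability, extinction and blow-up

Let $u$ be a solution with localized initial datum. Choose $\theta\in(0,u_T)$ so that $\varphi=(u-\theta)_+$ has compact support at $t=0$. Since $\nu\le C\varphi$, we have $\varphi(t)\le\varphi(0)+C\int_0^t|w|*\varphi$. Iteration gives

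$$
\varphi(x,t)\le e^{Ct-|x|/2}\,\sup_{x'}e^{|x'|/2}\varphi(x',0). \tag{6.1}
$$

In particular, the active set is bounded on bounded time intervals.

Choose a bounded, compactly supported state $r(0)$, and solve $\partial_tr=\nu-r$. Then $u=w*r+e^{-t}\zeta$, where $\zeta=u(0)-w*r(0)$. Convexity gives $\partial_t\int G(r)\le\int[G(\nu)-G(r)]$ in integrated form, and $G(\nu)=u\nu-F(u)$. It follows that

$$
\partial_tE(r)\le-D+e^{-t}\langle\zeta,\partial_tr\rangle,\qquad D:=\int[G(r)+F(u)-ur]\ge0.
$$

Integrating the last term by parts, we obtain

$$
E(r(t))+\int_{t_0}^tD\le E(r(t_0))+2e^{-t_0}\|\zeta\|_\infty\sup_{t_0\le s\le t}\|r(s)\|_1. \tag{6.2}
$$

### 6.1. Stable single-pulses

*Proof of Theorem 3.2(b).* Since $J>J_*$, there is a pulse at some $J_1<J$. Construct $\mathcal M$ as in Section 4. It consists of single-pulses by Proposition 5.1.

Let $0<\varepsilon<\rho$. By Proposition 4.4 there is $\lambda\in(0,1)$ such that $r\in\mathcal U$ and $E(r)\le m+\lambda$ imply $d(r,\mathcal M)<\varepsilon$. Suppose $u(0)=w*r(0)+\zeta$, with $r(0)\in\mathcal M$ and
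$$\|\zeta\|_\infty<\min\big(u_T,\ \varepsilon,\ \lambda/(2C_1+2)\big).$$

As long as $r(t)\in\mathcal U$ and $\|r(t)\|_1<C_1+1$, (6.2) gives $E(r(t))\le m+\lambda$. Hence $d(r(t),\mathcal M)<\varepsilon$ and $\|r(t)\|_1\le C_1$. Since $r(t)$ is continuous in $L^1$, these bounds hold for all time. Thus $u(t)$ stays within $C\varepsilon$ of $w*\mathcal M$.

Countably many choices of $r_0$ cover $(J_*,J^*)$, so the last assertion of (b) follows from Proposition 4.4. ∎

### 6.2. Extinction for weak coupling

*Proof of Theorem 3.2(a).* Choose $J'\in(J,J_*)$. By Proposition 3.9, $E_{J'}\ge0$. Then (3.2) and (2.5) give

$$
E_J(r)=\frac J{J'}E_{J'}(r)+\Big(1-\frac J{J'}\Big)\int e\ \ge\ c\|r\|_1.
$$

Take $r(0)=0$ and use (6.2) with $t_0$ large. It shows that $\|r(t)\|_1$ and $E(r(t))$ are bounded, and that $\int^\infty D<\infty$. Hence $\int G(r(t))$ is bounded, and $D(t_n)\to0$ for some $t_n\to\infty$.

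Suppose $\sup_xu(x,t_n)\ge u_T$ for all $n$. Translate so that $u(0,t_n)\ge u_T/2$. A subsequence of $r(t_n)$ converges weakly in $L^2$ to a state $\bar r$, and $u(t_n)\to\bar u=w*\bar r$ locally uniformly. Lower semicontinuity gives $G(\bar r)+F(\bar u)-\bar u\bar r=0$ a.e. Since $\bar u(0)>0$, this is a pulse, which contradicts $J<J_*$.

So $\sup_xu(x,t_n)<u_T$ for some $n$. From then on no neuron fires, and $u(t)=e^{t_n-t}u(t_n)$. ∎

### 6.3. Blow-up for strong coupling

*Proof of Theorem 3.2(c).* Put $R(r)=\langle r,w*r\rangle/\|r\|_2^2$. Since $\alpha\Lambda>1$, some bounded, compactly supported $\bar r\ge0$ has $\alpha R(\bar r)=1+2\lambda$ with $\lambda>0$. Take $r(0)=N\bar r$ and $\zeta=0$, with $N$ large.

By (6.1), $r(t)$ is supported in an interval of length $\ell(t)=C(1+t+\log N)$. Since $w<0$ at large distances, $u\le0$ outside an interval of comparable length. Hence $\chi=\nu-\alpha u_+$ satisfies $\|\chi\|_2\le C\ell(t)^{1/2}$.

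We have $\langle u-Rr,r\rangle=0$, and $(u-Rr)(u_+-Rr)\ge0$ pointwise when $R\ge0$. The equation $\partial_tr=-r+\alpha u_++\chi$ therefore gives

$$
\partial_t\|r\|_2\ge(\alpha R-1)\|r\|_2-\|\chi\|_2,\qquad\partial_tR\ge-C\,\frac{\|\chi\|_2}{\|r\|_2}.
$$

While $\alpha R\ge1+\lambda$, the first inequality gives $\|r\|_2\ge cNe^{\lambda t}$. The second then shows that $R$ loses at most $C\sqrt{\log N}/N$ in total. For large $N$, both bounds therefore hold for all time. Finally,
$$\sup_xu\ge\frac{\langle r,u\rangle}{\|r\|_1}\ge\frac{R\,\|r\|_2}{\ell(t)^{1/2}},$$
which grows exponentially. ∎

## 7. Discussion

We have shown that a stable memory in a wizard hat network does not depend on saturation, steepness or a jump in the gain. Under the Maxwell condition and below the blow-up point, persistent activity of any localized kind and stable single-pulses first appear at the same coupling. Stable single-pulses then exist at every larger coupling up to the blow-up point.

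The three ways of losing a pulse seen in [6] have counterparts for the whole class of gains. Condition (2.4) excludes the spreading of a uniformly active region. The point $J^*$ marks runaway growth when the gain is linear up to a bounded error. The point $J_*$ generalizes the saddle-node. No fourth mechanism, such as the splitting of a dimple-pulse, can remove all stable single-pulses between these limits. When inhibition at least balances excitation, (2.4) is automatic.

Several questions remain. We have not treated $J=J_*$ or $J=J^*$. We have not proved that the stable pulses are symmetric, unique or asymptotically stable, nor determined how low their firing rates can be. The proof uses a true threshold, so it does not cover the logistic gain. It also uses the planar phase space of the wizard hat, and a difference of Gaussians or a two-dimensional network would need a further idea.
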